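\documentclass[english]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Lc}{\mathcal{L}_c}

\title{On the optimal time integrability of LTI systems\\ with rough control laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a linear time invariant system $\dot z=Az+Bu$ on Banach spaces, with $B\neq0$ and without any admissibility assumption. The control laws have Sobolev order $-s\le 0$ and integrability $1<p<\infty$; for $p=2$ and a Hilbert input space they form $(H^s(0,T;U))^*$. We find all the triples $(s,Y,E)$, where $Y$ is a Banach space embedded in an extrapolation space and $E$ is a rearrangement invariant space, for which $u\mapsto(z(\cdot),z(T))$ is continuous with values in $E(0,T;Y)\times Y$. For admissible systems on Hilbert spaces and $s=1$, this replaces the space $L^2(0,T;D(A^{*2})^*)$ in a theorem of Davron by $L^2(0,T;D(A^*)^*)$, and even by $L^2$ with values in the reachable space. The best $E$ depends on the system only at the order $s=1-1/p$, where we compute it from the step response. At this order, if the final state always lies in $Y$, the $Y$-norm of the state is exponentially integrable in time. The stronger integrability of Trudinger type, which holds in finite dimension, fails for a boundary controlled wave equation.
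\end{abstract}

\section{Introduction}

Let $0<T<\infty$ and let $\Sigma(A,B)$ denote the linear time invariant (LTI) system
\begin{equation}\label{eq:system}
\left\lbrace\begin{array}{ccl}
\dot z(t)&=&Az(t)+Bu(t),\qquad 0<t<T,\\
z(0)&=&0.
\end{array}\right.
\end{equation}
A nonzero initial state $z_0$ would only add a free trajectory. Our standing assumptions are the following.
\begin{itemize}
\item The state space $X$ and the input space $U$ are Banach spaces.
\item $A$ generates a $C_0$ semigroup $(S_t)_{t\ge0}$ on $X$, with extrapolation spaces $X\subset X_{-1}\subset X_{-2}\subset\cdots$, see \cite[Section II.5]{EN}.
\item $B\in\Lc(U;X_{-m})$ for some $m\in\mathbb N$, and $B\neq0$.
\item An exponent $1<p<\infty$ is fixed, and $1/p+1/p'=1$.
\end{itemize}
For $u\in L^p(0,T;U)$, the state curve and the final state are
\[
(\Xi u)(t)=z(t)=\int_0^tS_{t-r}Bu(r)\,dr,\qquad \Xi_Tu=z(T).
\]
We speak of the \emph{Hilbert setting} when in addition $X$ and $U$ are Hilbert spaces, $p=2$, and $B\in\Lc(U;X_{-1})$ is admissible, meaning that $\Xi_T$ maps $L^2(0,T;U)$ into $X$. Then $X_{-m}=D(A^{*m})^*$. Our starting point is the following result.

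\begin{Theorem}[{Davron \cite[Theorem 1.3]{Davron}}]\label{theo:davron}
In the Hilbert setting, $(\Xi,\Xi_T)$ extends to a bounded operator from $(H^1(0,T;U))^*$ to $L^2(0,T;X_{-2})\times X_{-1}$.
\end{Theorem}

Davron also extends the final state to $(H^n(0,T;U))^*$ for every integer $n$, and proves that $L^2$ cannot be replaced above by $L^q$ with $q>2$ \cite[Propositions 3.3 and 3.6]{Davron}. Paunonen, Seifert and Vanspranghe \cite{PSV} later developed admissibility in fractional scales on Hilbert spaces. Their Theorem 1.1 shows that a loss of regularity of the final state can be traded for smoothness of the control. Neither result identifies the best space for the state curve. Theorem \ref{theo:davron} raises three questions. Must the curve be rougher in space than the final state? What happens at orders other than one? Which hypotheses on the system are needed? We answer them by classifying the estimates in which the curve and the final state are measured with the same spatial norm.

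\medskip
We now describe the spaces involved. The control laws of order $-s$, $s\ge0$, form a space $\cU_{-s}$ constructed in Section \ref{sec:towers}. One has $\cU_0=L^p(0,T;U)$, and $\cU_{-s}=(H^s(0,T;U))^*$ if $p=2$ and $U$ is a Hilbert space. The final state always extends to $\cU_{-s}$ with values in some $X_{-m}$ (Section \ref{sec:final}). Its range
\[
\cR_s=\Xi_T(\cU_{-s})
\]
is the \emph{reachable space} of order $s$. A \emph{target} is a Banach space $Y$ continuously embedded in some $X_{-m}$. It need not contain $X$, nor be invariant under the semigroup. In particular $\cR_s$, with the quotient norm, is a target.

In time we use rearrangement invariant (r.i.) Banach function spaces $E$ on $(0,T)$, in the sense of \cite{BS}. Such a space satisfies $L^\infty\subset E\subset L^1$, and $\|f\|_E\le\|g\|_E$ whenever $f^\star\le g^\star$, where $f^\star$ is the decreasing rearrangement of $|f|$. Lebesgue and Orlicz spaces are examples. We write $E(0,T;Y)$ for the space of strongly measurable $z$ with $\|z(\cdot)\|_Y\in E$.

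Let $0\le s\le1$ and let $Y\supset\cR_s$ be a target. Put
\[
\kappa=s-\frac1{p'},\qquad r_j=2^{-j}T,\qquad B_jw=\frac1{r_j}\int_0^{r_j}S_rBw\,dr .
\]
Thus $B_j$ is the normalized step response at time $r_j$, and $B_j\in\Lc(U;Y)$ because $B_jw$ is a final state. Define
\begin{equation}\label{eq:N}
N_n=1+\sup\Big\{\Big\|\sum_{j=0}^nr_j^{-\kappa}B_jw_j\Big\|_Y\ :\ \sum_{j=0}^n\|w_j\|_U^p\le1\Big\}.
\end{equation}
Set $N(\tau)=N_n$ for $r_{n+1}<\tau\le r_n$ and $N(0)=\infty$. Let $\Lambda_N$ be the set of measurable $f$ on $(0,T)$ such that
\[
\|f\|_{\Lambda_N}^p:=\int_0^\infty N(\mu_f(\lambda))^{-p}\,p\lambda^{p-1}\,d\lambda<\infty,\qquad \mu_f(\lambda)=|\{|f|>\lambda\}|.
\]
Finally, with $L^{q,p}$ denoting the Lorentz space, let
\[
\Lambda(s,Y)=\begin{cases}
L^\infty(0,T)&\text{if }0\le s<1/p',\\
\Lambda_N&\text{if }s=1/p',\\
L^{q,p}(0,T),\quad 1/q=s-1/p',&\text{if }1/p'<s\le1.
\end{cases}
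\]
Note that $\Lambda(1,Y)=L^p(0,T)$. Our main result reads as follows.

\begin{Theorem}\label{theo:main}
Let $s\ge0$, let $Y$ be a target and let $E$ be an r.i. space. The map $u\mapsto(z(\cdot),z(T))$ extends to a bounded operator from $\cU_{-s}$ to $E(0,T;Y)\times Y$ if and only if
\[
s\le1,\qquad \cR_s\subset Y\qquad\text{and}\qquad\Lambda(s,Y)\subset E.
\]
The extension is then unique.
\end{Theorem}

So for $s\le1$ no spatial regularity is lost between the final state and the curve: one may take $Y=\cR_s$. Theorem \ref{theo:main} rests on a more precise statement, whose last item says that every blow-up profile allowed by the estimate is reached.

\begin{Theorem}\label{theo:precise}
Let $0\le s\le1$ and let $Y\supset\cR_s$ be a target. Write $z=\Xi u$, and let $Iu$ be the primitive of $u$ that vanishes for negative times.
\begin{enumerate}
\item $\Xi\in\Lc(\cU_{-s};L^p(0,T;Y))$, and $\big\|\,\|z(\cdot)\|_Y\big\|_{\Lambda(s,Y)}\lesssim\|u\|_{\cU_{-s}}$.
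\item If $s<1/p'$, then $z\in C([0,T];Y)$ and its value at $T$ is $\Xi_Tu$. If $s>1/p'$, then $B\in\Lc(U;Y)$ and $z-BIu\in C([0,T];Y)$.
\item If $s\ge1/p'$, then for every $f\in\Lambda(s,Y)$ and $t_0\in(0,T)$ there is $u\in\cU_{-s}$ such that
\[
\|z(t)\|_Y\ge f^\star(|t-t_0|)\quad\text{for almost every $t$ in a neighborhood of $t_0$}.
\]
\end{enumerate}
\end{Theorem}

The order $s=1/p'$ is the delicate one. There the operator $B$ may fail to take values in $Y$, and the answer depends on the system.

\begin{Proposition}\label{prop:critical}
Let $s=1/p'$ and let $Y\supset\cR_s$ be a target.
\begin{enumerate}
\item $(n+1)^{1/p'}\lesssim N_n\lesssim n+1$.
\item Let $\alpha>0$. One has $\int_0^T\exp(\|z(t)\|_Y^\alpha)\,dt<\infty$ for every $u\in\cU_{-s}$ if and only if $N_n=O(n^{1/\alpha})$. This always holds for $\alpha=1$, and never for $\alpha>p'$.
\item If $Y$ is reflexive and $(S_t)_{t\ge0}$ restricts to a $C_0$ semigroup on $Y$, then the property in item 2 holds for $\alpha=p'$ if and only if $B\in\Lc(U;Y)$.
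\end{enumerate}
\end{Proposition}

Let us specialize these results to the situation of Theorem \ref{theo:davron}. For $0<s<1$ we put $X_{-s}=(X,X_{-1})_{s,2}$, and $X_0=X$.

\begin{Corollary}\label{coro:hilbert}
In the Hilbert setting, let $0\le s\le1$ and $u\in(H^s(0,T;U))^*$. Then $\Xi_Tu\in X_{-s}$ and, with the corresponding estimates,
\begin{itemize}
\item $z\in C([0,T];X_{-s})$ if $s<1/2$;
\item $\displaystyle\int_0^T F^\star(\tau)^2\frac{d\tau}{\tau\log^3(eT/\tau)}<\infty$ if $s=1/2$, where $F(t)=\|z(t)\|_{X_{-1/2}}$;
\item $z\in L^{2/(2s-1),2}(0,T;X_{-s})$ if $1/2<s\le 1$. In particular $z\in L^2(0,T;X_{-1})$ if $s=1$.
\end{itemize}
For the wave equation \eqref{eq:wave} below, $X_{-s}$ cannot be replaced by $X_{-\sigma}$ with $0\le\sigma<s$, and every r.i. space that contains all the functions $\|z(\cdot)\|_{X_{-s}}$ contains the r.i. class indicated above ($L^\infty$ in the first case).
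\end{Corollary}

\begin{Example}\label{ex:toy}
For the scalar system $\dot z=u$ with $p=2$ and $s\le1$, the curve has the regularity of a function of $H^{1-s}$. Theorem \ref{theo:main} then amounts to the optimal Sobolev embeddings, which are known. At $s=1/2$ one has $B_j=1$ and $N_n\asymp(n+1)^{1/2}$, and $\Lambda_N$ is the space of Hansson \cite{Hansson} and Brezis--Wainger \cite{BW}. Hence $\exp(|z|^2)$ is integrable, as in Trudinger's theorem \cite{Trudinger}. For the wave equation with Neumann control we shall find $N_n\asymp n+1$. There $\exp(\|z\|^\alpha_{X_{-1/2}})$ is integrable for all controls exactly when $\alpha\le1$. Every threshold between $1$ and $2$ occurs for some admissible system (Proposition \ref{prop:wave}).
\end{Example}

Several ingredients come from earlier work. The generalized final state, and the idea of separating $BIu$ from the rest of the curve, are Davron's. In the proof of \cite[Proposition 3.6]{Davron} the remainder is shown to be continuous in $X_{-2}$, and at the order $s=1$ our improvement takes only one integration by parts. Deducing the continuity of the curve from a bound on the final state is classical for $L^p$ controls \cite{Weiss}, and the threshold $1/2$ is the one for extension by zero in \cite[Chapter 1, Section 11]{LM}. The Lorentz embeddings behind Example \ref{ex:toy} go back to Peetre \cite{Peetre}; for the optimality of such embeddings see \cite{Netrusov,CP,Triebel}. Sums of concentric bumps and the discretization of weights are standard in the study of growth envelopes \cite{Triebel,CF}. What we add is a representation of the state curve, up to a continuous function, as an operator valued series $\sum_jB_jv_j$ resembling a paraproduct \cite{Bony}, and sharp upper and lower bounds for this series in an arbitrary Banach space.

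We do not classify estimates of the curve alone in a target that fails to contain $\cR_s$, such as parabolic smoothing estimates. When $A$ generates a group and the target is invariant, there are none (Proposition \ref{prop:group}).

\medskip
The paper is organized as follows. Section \ref{sec:towers} constructs the spaces of control laws. Section \ref{sec:ext} proves Theorems \ref{theo:main} and \ref{theo:precise}. Section \ref{sec:other} treats the critical order and the orders $s>1$, and gives two converse results. Section \ref{sec:wave} deals with the wave equation.

\section*{Notations}
\begin{tabular}{ll}
$\Lc(V;W)$&Bounded linear operators from $V$ to $W$\\
$\|u\|_{-s}$&The norm of $\cU_{-s}$\\
$(V,W)_{\theta,p}$&Real interpolation space\\
$f^\star$&The decreasing rearrangement; $f^\star(\tau)>\lambda$ if and only if $\mu_f(\lambda)>\tau$\\
$\delta_T$&The Dirac mass at $T$\\
$a\lesssim b$&$a\le Cb$, with $C$ depending only on $A,B,T,p,s,Y$\\
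$a\asymp b$&$a\lesssim b$ and $b\lesssim a$
\end{tabular}

\section{Construction of the Sobolev towers}\label{sec:towers}

We regard control laws as $U$-valued distributions on $\mathbb R$ supported in $[0,T]$, and we extend functions on $(0,T)$ by zero. For $n\in\mathbb N$, let $\cU_{-n}$ be the space of control laws such that $I^nu\in L^p_{\rm loc}(\mathbb R;U)$, with the norm
\[
\|u\|_{-n}=\|I^nu\|_{L^p(0,2T;U)}.
\]
On $(T,\infty)$ the function $I^nu$ is a polynomial of degree less than $n$. Hence
\[
u\longmapsto\big(I^nu|_{(0,T)},\,(Iu)(T^+),\dots,(I^nu)(T^+)\big)
\]
is an isomorphism from $\cU_{-n}$ onto $L^p(0,T;U)\times U^n$. Smooth functions on $[0,T]$ that vanish near $0$ and have prescribed derivatives of order less than $n$ at $T$ are dense in $L^p(0,T;U)$. Therefore $\cU_0$ is dense in $\cU_{-n}$. For $0<\theta<1$ we set
\[
\cU_{-n-\theta}=(\cU_{-n},\cU_{-n-1})_{\theta,p}.
\]
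The spaces $\cU_{-s}$ increase with $s$, and $\cU_0$ is dense in each of them \cite[Theorem 3.4.2]{BL}.

Suppose that $p=2$ and that $U$ is a Hilbert space. For $u\in\cU_0$ and $\phi\in H^n(0,T;U)$,
\[
\int_0^T(u,\phi)_U=\sum_{k=1}^n(-1)^{k-1}\big(I^ku(T),\phi^{(k-1)}(T)\big)_U+(-1)^n\int_0^T(I^nu,\phi^{(n)})_U.
\]
The map $\phi\mapsto(\phi^{(n)},\phi(T),\dots,\phi^{(n-1)}(T))$ is an isomorphism onto $L^2(0,T;U)\times U^n$, so $\cU_{-n}=(H^n(0,T;U))^*$ with equivalent norms. The duality theorem \cite[Theorem 3.7.1]{BL} extends this identification to all $s\ge0$.

For $0<s<1$ we shall use the discrete $J$-method \cite[Lemma 3.2.3 and Theorem 3.3.1]{BL}, in the following form. For $g\in\cU_0$ and $j\ge0$ put
\[
[g]_j=r_j^{s}\|g\|_0+r_j^{s-1}\|g\|_{-1}.
\]
If $g_j\in\cU_0$ and $([g_j]_j)_{j\ge0}\in\ell^p$, then $\sum_jg_j$ converges in $\cU_{-s}$ and
\begin{equation}\label{eq:J}
\Big\|\sum_{j\ge0}g_j\Big\|_{-s}\lesssim\Big(\sum_{j\ge0}[g_j]_j^p\Big)^{1/p}.
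\end{equation}
Conversely, every $u\in\cU_{-s}$ can be written as
\begin{equation}\label{eq:dec}
u=\sum_{j\ge0}u_j,\qquad u_j\in\cU_0,\qquad a_j:=[u_j]_j,\qquad a=(a_j)_{j\ge0}\in\ell^p,
\end{equation}
with $\|a\|_{\ell^p}\lesssim\|u\|_{-s}$. The negative indices of the usual formulation are not needed: since $\cU_0\subset\cU_{-1}$, their sum can be included in $u_0$.

\section{Extensions}\label{sec:ext}

\subsection{The final state}\label{sec:final}

Let $n\ge1$, and take $m$ so large that $A^kB\in\Lc(U;X_{-m})$ for $k\le n$. Integrating by parts $n$ times in the Duhamel formula gives, for $u\in\cU_0$,
\begin{align}
\Xi u&=\sum_{k=0}^{n-1}A^kB\,I^{k+1}u+A^n\,\Xi\big(I^nu|_{(0,T)}\big),\label{eq:ipp}\\
\Xi_Tu&=\sum_{k=0}^{n-1}A^kB\,(I^{k+1}u)(T^+)+A^n\,\Xi_T\big(I^nu|_{(0,T)}\big).\label{eq:ippT}
\end{align}
The right-hand sides are continuous functions of $u\in\cU_{-n}$, with values in $\mathcal D'(0,T;X_{-m})$ and in $X_{-m}$ respectively. This defines $\Xi$ and $\Xi_T$ on every $\cU_{-s}$. By density, any continuous extension with values in $E(0,T;Y)\times Y$ coincides with this one. By the closed graph theorem, for any target $Y$,
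\begin{equation}\label{eq:closed}
\cR_s\subset Y\quad\Longleftrightarrow\quad\Xi_T\in\Lc(\cU_{-s};Y).
\end{equation}
Formula \eqref{eq:ippT} also shows that, for $w\in U$ and $g\in\cU_0$,
\begin{equation}\label{eq:dirac}
\Xi_T(\delta_T^{(k)}w)=A^kBw,\qquad\Xi_T(g^{(n)})=A^n\Xi_Tg,
\end{equation}
where the derivatives are taken in $\mathcal D'(\mathbb R;U)$.

\begin{Lemma}\label{lem:adm}
If $B\in\Lc(U;X_{-1})$ and $\cR_0\subset X$, then $\cR_1\subset X_{-1}$, and $\cR_s\subset(X,X_{-1})_{s,p}$ for $0<s<1$.
\end{Lemma}
\begin{proof}
By \eqref{eq:ippT} we have $\cR_1\subset BU+A\cR_0\subset X_{-1}$. It remains to use \eqref{eq:closed} and to interpolate.
\end{proof}

\subsection{The input-to-state map}

In this subsection we prove Theorem \ref{theo:precise}. We fix $0\le s\le1$ and a target $Y\supset\cR_s$, so that $\Xi_T\in\Lc(\cU_{-s};Y)$. For $u\in\cU_0$ and $t\in[0,T]$, define $P_tu\in\cU_0$ by
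\[
(P_tu)(r)=u(r+t-T),\qquad0<r<T.
\]
The map $t\mapsto P_tu$ is continuous in $\cU_0$, and time invariance gives
\begin{equation}\label{eq:shift}
(\Xi u)(t)=\Xi_TP_tu,\qquad\|P_tu\|_0=\|u\|_{L^p(0,t;U)}.
\end{equation}

\subsubsection{The orders zero and one}

For $s=0$, Theorem \ref{theo:precise} follows at once from \eqref{eq:shift}.

Let $s=1$. We have $\|\delta_Tw\|_{-1}=T^{1/p}\|w\|_U$ and $\|\dot g\|_{-1}=\|g\|_0$ for $g\in\cU_0$. So \eqref{eq:dirac} shows that $B\in\Lc(U;Y)$ and $A\Xi_T\in\Lc(\cU_0;Y)$. Let $u\in\cU_{-1}$ and $v=Iu$. By \eqref{eq:ipp}, \eqref{eq:ippT} and \eqref{eq:shift},
\begin{equation}\label{eq:order1}
z=Bv+\rho,\qquad\Xi_Tu=Bv(T^+)+\rho(T),\qquad\rho(t)=A\Xi_TP_t(v|_{(0,T)}).
\end{equation}
Here $\rho\in C([0,T];Y)$ and $\|\rho(t)\|_Y\lesssim\|v\|_{L^p(0,t;U)}$. This gives items 1 and 2. For item 3, choose $w$ with $\|Bw\|_Y=1$ and take $u=\dot v$, where
\[
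v(t)=\big(f^\star(|t-t_0|)+|t-t_0|^{-1/(2p)}\big)1_{(0,T)}(t)\,w.
\]
Near $t_0$ the second term in the parentheses exceeds $\sup_t\|\rho(t)\|_Y$, and the conclusion follows.

\subsubsection{Decomposition of the state curve}

We assume $0<s<1$ until the end of this subsection. Let $e_j=r_j^{-1}1_{[T-r_j,T]}$, so that $B_jw=\Xi_T(e_jw)$. We put $e_{-1}=0$ and $B_{-1}=0$. Norms of operators are those of $\Lc(U;Y)$.

\begin{Lemma}\label{lem:inc}
For every sequence $(W_k)_{k\ge0}$ in $U$ such that the right-hand side below is finite, the series on the left converges in $Y$ and
\begin{equation}\label{eq:inc}
\Big\|\sum_{k\ge0}(B_k-B_{k-1})W_k\Big\|_Y\lesssim\Big(\sum_{k\ge0}r_k^{\kappa p}\|W_k\|_U^p\Big)^{1/p}.
\end{equation}
In particular $\|B_k-B_{k-1}\|\lesssim r_k^\kappa$.
\end{Lemma}
\begin{proof}
The function $d_k=e_k-e_{k-1}$ has $L^p$ norm at most $2r_k^{-1/p'}$. On $[0,2T]$, its primitive is bounded by $1$ and vanishes outside an interval of length $2r_k$. Since $s-1+1/p=\kappa$, we get $[d_kW_k]_k\le4r_k^\kappa\|W_k\|_U$. Now apply \eqref{eq:J} and the continuity of $\Xi_T$.
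\end{proof}

The next result is used for both the upper and the lower bound.

\begin{Proposition}\label{prop:para}
Let $u=\sum_ju_j$ be any decomposition of the form \eqref{eq:dec}, and let $v_j=Iu_j$. Then
\begin{equation}\label{eq:vj}
\sup_{0\le t\le T}\|v_j(t)\|_U\le r_j^{-\kappa}a_j,\qquad\|v_j\|_{L^p(0,T;U)}\le r_j^{1-s}a_j.
\end{equation}
The series $\rho=\sum_j(\Xi u_j-B_jv_j)$ converges in $C([0,T];Y)$, the series $\sum_jB_jv_j$ converges in $L^p(0,T;Y)$, and
\begin{equation}\label{eq:para}
\Xi u=\sum_{j\ge0}B_jv_j+\rho,\qquad\|\rho\|_{C([0,T];Y)}+\|\Xi u\|_{L^p(0,T;Y)}\lesssim\|a\|_{\ell^p}.
\end{equation}
\end{Proposition}
\begin{proof}
\underline{Step 1:} The second bound in \eqref{eq:vj} holds by the definition of $a_j$. For the first, average the identity $v_j(t)=v_j(t')-\int_t^{t'}u_j$ over $t'\in[t,t+r_j]\subset[0,2T]$. By H\"older's inequality,
\[
\|v_j(t)\|_U\le r_j^{-1/p}\|u_j\|_{-1}+r_j^{1/p'}\|u_j\|_0=r_j^{-\kappa}a_j.
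\]

\underline{Step 2:} The control $P_tu_j$ has integral $v_j(t)$. We remove this mass at the scale $r_j$, by setting
\[
g_j(t)=P_tu_j-e_j\,v_j(t)\in\cU_0.
\]
The map $t\mapsto g_j(t)$ is continuous in $\cU_0$, and by \eqref{eq:shift},
\[
\Xi_Tg_j(t)=(\Xi u_j)(t)-B_jv_j(t).
\]
The primitive of the control $g_j(t)$ vanishes on $[T,\infty)$. At $r\in[0,T]$ it equals $v_j(r+t-T)-(Ie_j)(r)v_j(t)$, and $0\le Ie_j\le1_{[T-r_j,T]}$ on $[0,T]$. Hence
\[
\|g_j(t)\|_0\le\|u_j\|_0+r_j^{-1/p'}\|v_j(t)\|_U,\qquad
\|g_j(t)\|_{-1}\le\|u_j\|_{-1}+r_j^{1/p}\|v_j(t)\|_U.
\]
By Step 1, $[g_j(t)]_j\le a_j+2r_j^\kappa\|v_j(t)\|_U\le3a_j$. According to \eqref{eq:J}, the series $\sum_jg_j(t)$ converges in $\cU_{-s}$, uniformly in $t$, and its sum has norm $\lesssim\|a\|_{\ell^p}$. Applying $\Xi_T$ proves the claims on $\rho$.

\underline{Step 3:} Lemma \ref{lem:inc} gives $\|B_j\|\lesssim(j+1)\max(1,r_j^\kappa)$. Since $1-s>0$ and $\kappa+1-s=1/p$, the second bound in \eqref{eq:vj} yields
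\[
\sum_j\|B_j\|\,\|v_j\|_{L^p(0,T;U)}\lesssim\sup_ja_j.
\]
Finally $\Xi u=\sum_j\Xi u_j$ in the sense of distributions, which proves \eqref{eq:para}.
\end{proof}

\begin{proof}[Proof of item 2 of Theorem \ref{theo:precise}]
Take a decomposition \eqref{eq:dec}, and let $G\subset\mathbb N$ be finite. If $\kappa<0$, we write
\[
\sum_{j\in G}B_jv_j(t)=\sum_{k\ge0}(B_k-B_{k-1})\sum_{j\in G,\ j\ge k}v_j(t).
\]
By \eqref{eq:vj} we have $r_k^\kappa\|v_j(t)\|_U\le2^{\kappa(j-k)}a_j$. So \eqref{eq:inc} and Young's convolution inequality bound the $Y$-norm of this sum by $C\|a\|_{\ell^p(G)}$, for all $t$. Thus $\sum_jB_jv_j$ converges in $C([0,T];Y)$, and so does $\sum_j\Xi u_j$. At $t=T$ the sum of the latter is $\Xi_Tu$. This also proves item 1 when $\kappa<0$.

If $\kappa>0$, the sequence $(B_j)$ is Cauchy in $\Lc(U;Y)$ by Lemma \ref{lem:inc}. Since $B_jw\to Bw$ in $X_{-m}$, its limit is $B$. We now write
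\[
\sum_{j\in G}(B-B_j)v_j(t)=\sum_{k\ge0}(B_k-B_{k-1})\sum_{j\in G,\ j<k}v_j(t).
\]
The same estimate shows that $\sum_j(B-B_j)v_j$ converges in $C([0,T];Y)$. As $\sum_jv_j=Iu$, we conclude by \eqref{eq:para}.
\end{proof}

\subsubsection{The upper bound}\label{sec:upper}

It remains to prove items 1 and 3 when $1/p'\le s<1$, that is, $0\le\kappa<1/p$. We begin with some properties of the nondecreasing sequence \eqref{eq:N}.

Choose a unit vector $w$ with $Bw\ne0$. Since $B_jw\to Bw$ in $X_{-m}$ and $Y$ embeds in $X_{-m}$ for large $m$, the choice $w_j=(n+1)^{-1/p}w$ gives
\begin{equation}\label{eq:Nlow}
N_n\gtrsim(n+1)^{1/p'}\qquad\text{if }\kappa=0.
\end{equation}
If $\kappa>0$, then $B_j\to B\neq0$ in $\Lc(U;Y)$, and
\[
r_n^{-\kappa}\|B_n\|\le N_n\le1+\sum_{j\le n}r_j^{-\kappa}\|B_j\|
\]
shows that $N(\tau)\asymp\tau^{-\kappa}$. In this case $\|\cdot\|_{\Lambda_N}$ is equivalent to the quasi-norm of $L^{1/\kappa,p}$. So in both cases $\Lambda(s,Y)=\Lambda_N$ and $N_n\to\infty$.

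By Lemma \ref{lem:inc}, for $j>n$,
\begin{equation}\label{eq:Bj}
\|B_j\|\le r_n^\kappa\big(N_n+C(j-n)\big)\lesssim(j-n)\,r_n^\kappa N_n.
\end{equation}
Since $N_{n+1}\le N_n+r_{n+1}^{-\kappa}\|B_{n+1}\|$, there is $K\ge1$ such that $N_{n+1}\le KN_n$ for all $n$. Put $R=2K$. For $i\ge0$, let $n_i$ be the least $n$ such that $N_n\ge R^iN_0$. Then $n_0=0$ and
\begin{equation}\label{eq:blocks}
R^iN_0\le N_{n_i}\le\tfrac12R^{i+1}N_0,\qquad\text{hence}\qquad N_{n_i}-N_{n_{i-1}}\ge\tfrac12R^i\quad(i\ge1).
\end{equation}
We set $\tau_i=r_{n_i}$, $\Delta_0=\{0\}$ and $\Delta_i=\{n_{i-1}+1,\dots,n_i\}$ for $i\ge1$. If $\tau_i<\mu\le\tau_{i-1}$, then $N(\mu)\asymp R^i$. Consequently $\sum_{i:\,\tau_i<\mu}R^{-ip}\asymp N(\mu)^{-p}$ for all $\mu\in[0,T]$. Taking $\mu=\mu_f(\lambda)$ and integrating against $p\lambda^{p-1}d\lambda$, we obtain
\begin{equation}\label{eq:discrete}
\|f\|_{\Lambda_N}^p\asymp\sum_{i\ge0}\big(R^{-i}f^\star(\tau_i)\big)^p.
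\end{equation}

\begin{proof}[Proof of item 1 of Theorem \ref{theo:precise}]
Take a decomposition \eqref{eq:dec} with $\|a\|_{\ell^p}\lesssim\|u\|_{-s}$, and let $F(t)=\|z(t)\|_Y$. Fix $i$ and split the series in \eqref{eq:para} at $j=n_i$. By \eqref{eq:N}, \eqref{eq:vj} and \eqref{eq:blocks}, for all $t$,
\[
\Big\|\sum_{j\le n_i}B_jv_j(t)\Big\|_Y\le\sum_{l\le i}\Big\|\sum_{j\in\Delta_l}r_j^{-\kappa}B_j\big(r_j^\kappa v_j(t)\big)\Big\|_Y\lesssim\sum_{l\le i}R^l\|a\|_{\ell^p(\Delta_l)}.
\]
For the tail, \eqref{eq:vj}, \eqref{eq:Bj} and the identity $\kappa-1/p=s-1$ give, for any $n$,
\[
r_n^{-1/p}\Big\|\sum_{j>n}B_jv_j\Big\|_{L^p(0,T;Y)}\lesssim N_n\tilde a_n,\qquad\tilde a_n:=\sum_{j>n}(j-n)2^{-(1-s)(j-n)}a_j.
\]
Note that $\|\tilde a\|_{\ell^p}\lesssim\|a\|_{\ell^p}$ because $s<1$. Chebyshev's inequality $g^\star(\tau)\le\tau^{-1/p}\|g\|_{L^p}$, applied to the tail, now yields
\[
R^{-i}F^\star(\tau_i)\lesssim R^{-i}\|a\|_{\ell^p}+\sum_{l\le i}R^{l-i}\|a\|_{\ell^p(\Delta_l)}+\tilde a_{n_i}.
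\]
By Young's inequality the right-hand side, as a sequence indexed by $i$, has $\ell^p$ norm $\lesssim\|a\|_{\ell^p}$. We conclude with \eqref{eq:discrete}.
\end{proof}

\subsubsection{Sharp regularity in time}

The control will be the derivative of a sum of concentric bumps. The difficulty is that the vectors $B_jw_j$ attached to different scales may cancel in $Y$. We prevent this by a choice of signs.

\begin{proof}[Proof of item 3 of Theorem \ref{theo:precise}]
Let $f\in\Lambda_N$ and $t_0\in(0,T)$. By \eqref{eq:discrete}, the sequence
\[
c_i=R^{-i}\big(f^\star(\tau_{i+1})+i\big)
\]
belongs to $\ell^p$. Fix $i_0$ such that $[t_0-\tau_{i_0},t_0+\tau_{i_0}]\subset(0,T)$, and put $w_j=0$ for $j\le n_{i_0}$.

\underline{Step 1:} We construct $(w_j)_{j\in\Delta_i}$ by induction on $i>i_0$. With the notation $y_j=r_j^{-\kappa}B_jw_j$ and $x_i=\sum_{j\le n_i}y_j$, we require that
\begin{gather}
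\Big(\sum_{j\in\Delta_i}\|w_j\|_U^p\Big)^{1/p}\le9c_i,\qquad\|x_i\|_Y\ge R^ic_i,\label{eq:ind1}\\
\Big\|x_{i-1}+\sum_{j\in\Delta_i}\theta_jy_j\Big\|_Y\ge\|x_{i-1}\|_Y\qquad\text{for all }\theta_j\ge0.\label{eq:ind2}
\end{gather}
The operator $(w_j)\mapsto\sum_{j\in\Delta_i}r_j^{-\kappa}B_jw_j$, from $\ell^p(\Delta_i;U)$ to $Y$, has norm at least $N_{n_i}-N_{n_{i-1}}\ge R^i/2$. So there is a family $(w'_j)_{j\in\Delta_i}$ of $\ell^p$ norm at most $9c_i$ such that the vectors $y_j'=r_j^{-\kappa}B_jw_j'$ satisfy
\[
\Big\|\sum_{j\in\Delta_i}y_j'\Big\|_Y\ge4R^ic_i.
\]
Let $\psi$ be a real linear functional on $Y$, of norm at most one, with $\psi(x_{i-1})=\|x_{i-1}\|_Y$. Split $\Delta_i$ into the set where $\psi(y_j')\ge0$ and the set where $\psi(y'_j)<0$. The sum of the $y_j'$ over one of these two sets has norm at least $2R^ic_i$. On that set take $w_j=w_j'$ if it is the first one, and $w_j=-w_j'$ if it is the second. On the other set take $w_j=0$. Then $\psi(y_j)\ge0$ for all $j\in\Delta_i$, which implies \eqref{eq:ind2}. In particular $\|x_i\|_Y\ge\|x_{i-1}\|_Y$, so that
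\[
2R^ic_i\le\|x_i-x_{i-1}\|_Y\le2\|x_i\|_Y.
\]
This proves \eqref{eq:ind1}.

\underline{Step 2:} Let $\chi\in C_c^\infty(-2,2)$ satisfy $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. Put
\[
\chi_j(t)=\chi\Big(\frac{t-t_0}{r_j}\Big),\qquad v_j=r_j^{-\kappa}\chi_jw_j,\qquad u_j=\dot v_j.
\]
Each $v_j$ is supported in $(0,T)$, and by scaling
\[
[u_j]_j=\big(\|\dot\chi\|_{L^p}+\|\chi\|_{L^p}\big)\|w_j\|_U.
\]
This sequence is in $\ell^p$ by \eqref{eq:ind1}. Hence $u=\sum_ju_j$ belongs to $\cU_{-s}$, and Proposition \ref{prop:para} gives $z=\sum_j\chi_jy_j+\rho$ with $\rho\in C([0,T];Y)$.

Let $i>i_0$ and $\tau_{i+1}<|t-t_0|\le\tau_i$. Then $\chi_j(t)=1$ for $j\le n_i$ and $\chi_j(t)=0$ for $j>n_{i+1}$. For almost every such $t$, we deduce from \eqref{eq:ind2} at the rank $i+1$ and from \eqref{eq:ind1} that
\[
\|z(t)-\rho(t)\|_Y=\Big\|x_i+\sum_{j\in\Delta_{i+1}}\chi_j(t)y_j\Big\|_Y\ge\|x_i\|_Y\ge f^\star(|t-t_0|)+i.
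\]
It suffices to restrict to $i\ge\|\rho\|_{C([0,T];Y)}$.
\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem \ref{theo:main}]
Uniqueness follows from the density of $\cU_0$.

\underline{Step 1:} Assume the three conditions. Then $\Xi_T\in\Lc(\cU_{-s};Y)$ by \eqref{eq:closed}. By Theorem \ref{theo:precise}, $\Xi$ is continuous from $\cU_{-s}$ to $L^p(0,T;Y)$ and takes its values in $E(0,T;Y)$. The latter is a Banach space continuously embedded in $L^1(0,T;Y)$, so the closed graph theorem applies.

\underline{Step 2:} Conversely, assume that the extension exists. Clearly $\cR_s\subset Y$. Suppose that $s>1$. Choose a nonzero $\eta\in C_c^\infty(0,T)$ and $w\in U$ with $Bw\ne0$, and let
\[
u_k=\frac d{dt}\big(\eta(t)\sin(kt)\big)w .
\]
Then $\|u_k\|_{-1}=O(1)$ and $\|u_k\|_{-2}=O(1/k)$, so $u_k\to0$ in $\cU_{-s}$. On the other hand, \eqref{eq:ipp} with $n=2$ gives $\Xi u_k=\eta(t)\sin(kt)Bw+O(1/k)$ in $C([0,T];X_{-m})$, for $m$ large. This does not tend to zero in $L^1(0,T;X_{-m})$, a contradiction. Hence $s\le1$.

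\underline{Step 3:} If $s<1/p'$, then $\Lambda(s,Y)=L^\infty\subset E$. Otherwise let $f\in\Lambda(s,Y)$. Item 3 of Theorem \ref{theo:precise} and the rearrangement invariance of $E$ show that $f^\star1_{(0,\varepsilon)}\in E$ for some $\varepsilon>0$. Since $f^\star$ is bounded on $(\varepsilon,T)$, we get $f\in E$.
\end{proof}

\section{Other functional spaces}\label{sec:other}

\subsection{Exponential integrability at the critical order}

\begin{proof}[Proof of Proposition \ref{prop:critical}]
Here $\kappa=0$, and we keep the notation of Section \ref{sec:upper}.

\underline{Step 1:} The lower bound in item 1 is \eqref{eq:Nlow}. Let $\sum_{j\le n}\|w_j\|_U^p\le1$ and $W_k=\sum_{j=k}^nw_j$, so that $\|W_k\|_U\le(n+1)^{1/p'}$. By \eqref{eq:inc},
\[
\Big\|\sum_{j\le n}B_jw_j\Big\|_Y=\Big\|\sum_{k\le n}(B_k-B_{k-1})W_k\Big\|_Y\lesssim(n+1)^{1/p}(n+1)^{1/p'}=n+1.
\]

\underline{Step 2:} Let $F=\|z(\cdot)\|_Y\in\Lambda_N$. By \eqref{eq:discrete}, $F^\star(\tau_i)=o(R^i)$. For $n\in\Delta_i$ we have $F^\star(r_n)\le F^\star(\tau_i)$ and $N_n\ge R^{i-1}$, so $F^\star(r_n)=o(N_n)$. If $N_n=O(n^{1/\alpha})$, then
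\[
\int_0^T\exp(F^\alpha)\le\sum_{n\ge1}r_n\exp\big(F^\star(r_n)^\alpha\big)=T\sum_{n\ge1}2^{-n}e^{o(n)}<\infty.
\]
Otherwise there is an increasing sequence $(k_l)$ with $N_{k_l}\ge2^lk_l^{1/\alpha}$. The nonincreasing function $f=\sup_lk_l^{1/\alpha}1_{(0,r_{k_l})}$ satisfies
\[
\|f\|_{\Lambda_N}^p\le\sum_lk_l^{p/\alpha}N_{k_l}^{-p}<\infty,\qquad\int_0^{r_{k_l}}\exp(f^\alpha)\ge T(e/2)^{k_l}.
\]
Item 3 of Theorem \ref{theo:precise} then provides a control for which $\exp(F^\alpha)$ is not integrable. Together with item 1, this proves item 2.

\underline{Step 3:} Under the hypotheses of item 3, if $B\in\Lc(U;Y)$ then $(B_j)$ is bounded, and $N_n\lesssim(n+1)^{1/p'}$ by H\"older's inequality. Conversely, this bound implies that the means $(n+1)^{-1}\sum_{j\le n}B_jw$ have $Y$-norm $\lesssim\|w\|_U$. They converge to $Bw$ in $X_{-m}$. Since $Y$ is reflexive, $Bw\in Y$ and $\|Bw\|_Y\lesssim\|w\|_U$.
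\end{proof}

If $N_n\asymp(n+1)^\gamma$ with $\gamma>0$, then $N(\tau)\asymp\log^\gamma(eT/\tau)$, and Fubini's theorem gives
\begin{equation}\label{eq:LZ}
\|f\|_{\Lambda_N}^p\asymp\int_0^Tf^\star(\tau)^p\frac{d\tau}{\tau\log^{\gamma p+1}(eT/\tau)}.
\end{equation}
If only $N_n\lesssim(n+1)^\gamma$, the inequality $\gtrsim$ remains true. By item 1, this is always the case for $\gamma=1$.

\subsection{Control laws of higher order}

For $s>1$, Theorem \ref{theo:main} excludes any bound on the curve in $L^1(0,T;Y)$. After removing finitely many explicit terms, however, one is back to the case $s\le1$.

\begin{Proposition}\label{prop:higher}
Let $s=n+\theta$ with $n\ge1$ an integer and $0<\theta\le1$, and let $Y\supset\cR_s$ be a target. Then $A^kB\in\Lc(U;Y)$ for $k<n$, and $A^n\Xi_T\in\Lc(\cU_{-\theta};Y)$. Moreover there is $Q\in\Lc(\cU_{-s};\cU_{-\theta})$ such that, for all $u\in\cU_{-s}$,
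\[
\Xi u-\sum_{k=0}^{n-1}A^kB\,I^{k+1}u-A^n\Xi Qu\in C([0,T];Y).
\]
\end{Proposition}

The term $A^n\Xi Qu$ is a state curve of $\Sigma(A,A^nB)$. It vanishes if $A^nB=0$, and otherwise it is described by Theorem \ref{theo:precise} at the order $\theta$. In particular it belongs to $L^p(0,T;Y)$.

\begin{proof}
We have $\delta_T^{(k)}w\in\cU_{-k-1}$. The map $g\mapsto g^{(n)}$ is isometric from $\cU_0$ to $\cU_{-n}$ and from $\cU_{-1}$ to $\cU_{-n-1}$, hence bounded from $\cU_{-\theta}$ to $\cU_{-s}$. The first two claims thus follow from \eqref{eq:dirac} and density.

Let $\Pi u\in\cU_0$ be the polynomial of degree less than $n$ on $(0,T)$ whose moments of order less than $n$ are those of $u$. These moments are linear combinations of the vectors $(I^ku)(T^+)$, $1\le k\le n$, so $\Pi\in\Lc(\cU_{-n-1};\cU_0)$. The distribution $Qu=I^n(u-\Pi u)$ is supported in $[0,T]$. The map $Q$ is bounded from $\cU_{-n}$ to $\cU_0$ and from $\cU_{-n-1}$ to $\cU_{-1}$, hence from $\cU_{-s}$ to $\cU_{-\theta}$. By \eqref{eq:ipp} applied to $u-\Pi u$, and by density, the expression in the statement equals
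\[
\Xi\Pi u-\sum_{k<n}A^kB\,I^{k+1}\Pi u.
\]
This is continuous with values in $Y$, by \eqref{eq:shift} and the first claim.
\end{proof}

\subsection{Two converse results}

The first result shows that, at order one, the space of control laws often cannot be enlarged. It applies for instance when $U$ is finite dimensional and $B$ is injective.

\begin{Proposition}
Let $Y\supset\cR_1$ be a target. The equivalence
\[
\|u\|_{-1}\asymp\|\Xi u\|_{L^p(0,T;Y)}+\|\Xi_Tu\|_Y,\qquad u\in\cU_{-1},
\]
holds if and only if $\|w\|_U\lesssim\|Bw\|_Y$ for all $w\in U$.
\end{Proposition}
\begin{proof}
The control $\delta_Tw$ has state curve $0$ and final state $Bw$, so the condition is necessary. If it holds, \eqref{eq:order1} gives
\[
\|v(t)\|_U^p\lesssim\|z(t)\|_Y^p+\int_0^t\|v\|_U^p\qquad\text{for almost every }t.
\]
By Gr\"onwall's lemma, $\|v\|_{L^p(0,T;U)}\lesssim\|z\|_{L^p(0,T;Y)}$. The second identity in \eqref{eq:order1} then bounds $v(T^+)$. The reverse inequality is part of Theorem \ref{theo:main}.
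\end{proof}

The second result shows that, for reversible systems, Theorem \ref{theo:main} also classifies the estimates of the curve alone.

\begin{Proposition}\label{prop:group}
Assume that $A$ generates a group on $X$, whose extension restricts to a $C_0$ group on the target $Y$. Let $s\ge0$. If $\Xi\in\Lc(\cU_{-s};L^1(0,T;Y))$, then $s\le1$ and $\cR_s\subset Y$.
\end{Proposition}
\begin{proof}
Step 2 of the proof of Theorem \ref{theo:main} gives $s\le1$. Let $\eta$ be smooth, equal to $1$ on $(-\infty,T/3]$ and to $0$ on $[2T/3,\infty)$. For $u\in\cU_0$, put
\[
u_1=\eta u,\qquad u_2=\big((1-\eta)u\big)(\cdot+T/3).
\]
Both controls are supported in $[0,2T/3]$. The maps $u\mapsto u_1$ and $u\mapsto u_2$ are bounded on $\cU_0$, and also on $\cU_{-1}$ because $I(\eta u)=\eta Iu-I(\dot\eta\,Iu)$. So they are bounded on $\cU_{-s}$. For $2T/3\le t\le T$,
\[
\Xi_Tu=S_{T-t}(\Xi u_1)(t)+S_{2T/3-t}(\Xi u_2)(t).
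\]
Integrating in $t$ gives $\|\Xi_Tu\|_Y\lesssim\|u\|_{-s}$, and we conclude by density.
\end{proof}

\section{Application to the wave equation}\label{sec:wave}

\subsection{Presentation of the model}

We take $p=2$ and $U=\mathbb C$, and consider the system of \cite[Section 4.1.2]{Davron},
\begin{equation}\label{eq:wave}
\left\lbrace\begin{array}{ccll}
y_{tt}&=&y_{xx},&0<x<\pi,\\
y_x(t,0)&=&u(t),\\
y(t,\pi)&=&0,
\end{array}\right.
\end{equation}
with state $z=(y,y_t)$ in the energy space. Let $\omega_k=k+\frac12$ for $k\in\mathbb Z$. The vectors
\[
\pi^{-1/2}\big((i\omega_k)^{-1}\cos(\omega_kx),\ \cos(\omega_kx)\big)
\]
form an orthonormal basis of eigenvectors of $A$, with eigenvalues $i\omega_k$. In this basis all the coordinates of $B$ are equal to $-\pi^{-1/2}$. Up to a constant factor, \eqref{eq:wave} is therefore the case $\beta=0$ of the family
\begin{equation}\label{eq:diag}
X=\ell^2(\mathbb Z),\qquad A=\operatorname{diag}(i\omega_k),\qquad B=(b_k)_{k\in\mathbb Z},\quad b_k=\log^{-\beta/2}(e+|k|),\qquad0\le\beta<1.
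\end{equation}
These systems are admissible, since $(b_k)$ is bounded and the functions $e^{i\omega_kt}$ are orthogonal on every interval of length $2\pi$. One has $\|\zeta\|_{X_{-\sigma}}^2\asymp\sum_k|\omega_k|^{-2\sigma}|\zeta_k|^2$ for $0\le\sigma\le1$.

\begin{Proposition}\label{prop:wave}
For the system \eqref{eq:diag}, with $s=1/2$ and $Y=X_{-1/2}$, one has $N_n\asymp(n+1)^{1-\beta/2}$. Hence $\exp(\|z\|_{X_{-1/2}}^\alpha)$ is integrable for every $u\in(H^{1/2}(0,T))^*$ if and only if $\alpha\le2/(2-\beta)$.

If $\beta=0$ and $0\le\sigma<s\le1$, there is $u\in(H^s(0,T))^*$ such that $z(t)\notin X_{-\sigma}$ for all $t\in[T/2,T]$.
\end{Proposition}

By contrast, for the heat equation on $L^2(0,\pi)$ with Neumann control at $0$, the operator $B$ takes its values in $X_{-1/2}=(H^1(0,\pi))^*$. Proposition \ref{prop:critical} then gives the exponent $\alpha=2$.

\subsection{Proof of the result}

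\begin{proof}[Proof of Proposition \ref{prop:wave}]
\underline{Step 1:} The $k$-th coordinate of $B_j$ is $b_kh(\omega_kr_j)$, where $h(\xi)=\int_0^1e^{i\xi r}dr$. Since $|h(\xi)|\le\min(1,2/|\xi|)$,
\[
\|B_j\|^2\lesssim\sum_k\frac{b_k^2}{|\omega_k|}\min\big(1,|\omega_kr_j|^{-2}\big)\lesssim(j+1)^{1-\beta}.
\]
The Cauchy--Schwarz inequality gives $N_n\lesssim(n+1)^{1-\beta/2}$.

\underline{Step 2:} We have $\operatorname{Re}h(\xi)=\xi^{-1}\sin\xi$, which exceeds $1/2$ for $|\xi|\le1$. Let $|\omega_k|\le2^{n/2}/T$. At least $n/2$ indices $j\le n$ satisfy $|\omega_k|r_j\le1$. The other indices contribute at most $2$ in total to $\sum_j|\operatorname{Re}h(\omega_kr_j)|$, by summation of a geometric series. Hence $\operatorname{Re}\sum_{j\le n}h(\omega_kr_j)\ge n/4-2$. For large $n$ it follows that
\[
\Big\|\sum_{j\le n}B_j\Big\|^2\gtrsim n^2\sum_{|\omega_k|\le2^{n/2}/T}\frac{b_k^2}{|\omega_k|}\gtrsim n^{3-\beta}.
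\]
The choice $w_j=(n+1)^{-1/2}$ in \eqref{eq:N} gives $N_n\gtrsim(n+1)^{1-\beta/2}$. The claim on $\alpha$ follows from Proposition \ref{prop:critical}.

\underline{Step 3:} Let $\beta=0$, and take $u\in H^{-s}(\mathbb R)\setminus H^{-\sigma}(\mathbb R)$ with compact support in $(0,\min(T/2,2\pi))$. Then $u\in(H^s(0,T))^*$. For $t\ge T/2$,
\[
z_k(t)=e^{i\omega_kt}\int_0^{2\pi}e^{-ikr}e^{-ir/2}u(r)\,dr,
\]
where the integral is understood in the sense of distributions. Thus $z(t)\in X_{-\sigma}$ if and only if $e^{-ir/2}u$ belongs to $H^{-\sigma}(\mathbb R/2\pi\mathbb Z)$, which is not the case.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro:hilbert}]
By Lemma \ref{lem:adm}, Theorem \ref{theo:precise} applies with $Y=X_{-s}$. For $s=1/2$ we use in addition the bound $N_n\lesssim n+1$ and the remark following \eqref{eq:LZ}. For the wave equation, Proposition \ref{prop:wave} shows that the index $s$ of $X_{-s}$ is optimal and that $N_n\asymp n+1$ when $s=1/2$. By \eqref{eq:LZ}, the r.i. class in the statement is then $\Lambda(s,X_{-s})$ for every $s\in[0,1]$. Its optimality follows as in Step 3 of the proof of Theorem \ref{theo:main}.
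\end{proof}

\end{document}
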